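\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}

\title{A Short Proof of Finite-Time Bounds for Distributed Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

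\begin{document}
\maketitle

\begin{abstract}
In distributed Q-learning, agents with private rewards learn the optimal
Q-function of the average reward by exchanging estimates over a graph.
\citet{lim2025} bounded the expected error of the tabular algorithm under
i.i.d.\ and Markovian observations. We give a short, self-contained proof of
their theorems. A single induction along the sample path bounds the error of
all agents by two noise sums that do not involve the iterates, and Doob's
inequality bounds these sums. The resulting estimates have explicit constants
and are at least as strong as the original ones in every term. For Markovian
observations and small $\epsilon$, they give the sample complexity
$\tO\big(\max\big\{\frac{1}{\epsilon^2(1-\gamma)^6\dmin^2},
\frac{\tmix}{\epsilon^2(1-\gamma)^4\dmin^2},
\frac{1}{\epsilon(1-\gamma)^2\dmin(1-\sigma_2(W))}\big\}\big)$.
\end{abstract}

\section{Introduction}

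In cooperative multi-agent reinforcement learning (MARL), several agents act in
one environment and seek a policy that is good for the group. The problem is
called distributed when each agent sees only its own reward and can talk only
to its neighbours in a graph. A natural algorithm for this setting interleaves
Q-learning \citep{watkins1992} with local averaging of the Q-tables
\citep{kar2013}.

\citet{lim2025} proved a finite-time bound for the tabular, constant step-size
version of this algorithm. Their proof meets three difficulties, each with its
own construction. The network is handled by splitting the error into a
consensus error and the error of the averaged table. The max-operator is
handled by a lower and an upper comparison system and an analysis of their
difference. The Markovian noise depends on the iterate, and is handled by
delaying the iterate and estimating the three terms that result.

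We show that one argument suffices for all three. Under the step-size condition
that is already assumed, the sampled update of the whole network preserves the
entrywise order. Hence the error stays below a decaying barrier, and the noise
needs to be evaluated only on that barrier. This paper makes two contributions.
\begin{enumerate}[leftmargin=1.5em]
\item We prove a deterministic inequality for the error of all agents over a
time window (Proposition~\ref{prop:path}). It involves only the
temporal-difference (TD) error at $Q^*$ and the fluctuation of the visit
counts. The only martingale inequality needed afterwards is Doob's $L^2$
inequality.
\item We deduce the main theorem of \citet[Theorem~4.1]{lim2025} and its
i.i.d.\ counterpart (their Theorem~3.7) at full strength. Our
Theorems~\ref{thm:iid} and~\ref{thm:markov} also double the exponent of the
transient term, remove the factors $\dmax/\dmin$ and $\sqrt{|\gS||\gA|}$, and
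drop the condition $\alpha\le\frac1{2\tau}$. Section~\ref{sec:discussion}
compares the statements term by term.
\end{enumerate}

\noindent\textbf{Related Works:}

Asymptotic convergence of distributed Q-learning goes back to \citet{kar2013}.
\citet{heredia2020} and \citet{zeng2022} obtained finite-time bounds with
linear function approximation under further conditions on the problem.
\citet{wang2022} analyzed a tabular algorithm that averages after the local
update, and \citet{maity2026} analyzed an epoch-based algorithm with
synchronous samples. For the algorithm and assumptions considered here, the
proof of \citet{lim2025} is the only earlier one we know. It builds on the
switched system method of \citet{lee2020}.

In the single-agent case, the closest argument to ours is the sandwich relation
of \citet{wainwright2019} for synchronous Q-learning. From it we take the use
of monotonicity of the sampled Bellman operator, the evaluation of the noise at
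$Q^*$, and the form of the barrier as a noise process plus scalar terms.
Subtracting accumulated noise inside an induction goes back at least to
\citet{tsitsiklis1994}. For asynchronous updates, \citet{evendar2003},
\citet{beck2012} and \citet{li2020} work with frames in which every
state-action pair is visited often enough. Recently, \citet{peng2026} used
fixed deterministic envelopes, with a separate hitting-time analysis of the
initial error. Deterministic comparison functions also appear in
\citet{chen2026}, and \citet{chandak2026} gives an elementary treatment of
general contractive stochastic approximation. The step that we have not seen
elsewhere is to put the visit-count fluctuation into a decaying barrier and to
apply this barrier to all agents at once.

The remaining ingredients are standard. Controlling partial sums of the noise
over successive windows is the usual practice in the ODE method
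\citep{borkar2008}. Splitting a Markovian sum into shifted martingales is taken
from \citet{qu2020} and is also used by \citet{lim2025}. Our estimate for the
powers of the weight matrix follows \citet{duchi2012}. We prove the versions
that we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi Agent MDP}

There are $N$ agents, a finite state set $\gS$, a finite set $\gA$ of joint
actions, and a discount factor $\gamma\in(0,1)$. Write $\gX:=\gS\times\gA$.
From a pair $x\in\gX$, the state moves to $s'$ with probability $\gP(x,s')$,
and agent $i$ receives a reward $r^i(x,s')$ with $|r^i(x,s')|\le\Rmax$. The
agents wish to learn the unique solution $Q^*$ of the Bellman equation
\begin{equation}\label{eq:bellman}
Q^*(x)=\sum_{s'\in\gS}\gP(x,s')\Big(\frac1N\sum_{i=1}^N r^i(x,s')
+\gamma V^*(s')\Big),\qquad V^*(s):=\max_{a\in\gA}Q^*(s,a).
\end{equation}
Let $B:=\Rmax/(1-\gamma)$, so that $\Rmax+\gamma B=B$ and $\nrm{Q^*}\le B$.

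\subsection{Distributed Q-learning}

At time $k\ge0$ the agents observe a pair $x_k\in\gX$ and a next state $s_k'$.
Let $\chi_k\in\R^{\gX}$ be the indicator vector of $x_k$, and let
$r^i_k:=r^i(x_k,s_k')$. Agent $i$ updates every entry $x\in\gX$ of its table by
\begin{equation}\label{eq:update}
Q^i_{k+1}(x)=\sum_{j=1}^N W_{ij}Q^j_k(x)+\alpha\chi_k(x)
\Big(r^i_k+\gamma\max_{a\in\gA}Q^i_k(s_k',a)-Q^i_k(x)\Big).
\end{equation}
The following conditions are those of \citet{lim2025}. They are in force
throughout the paper.

\begin{assumption}\label{as:W}
The matrix $W\in\R^{N\times N}$ is non-negative, symmetric and doubly
stochastic. Its positive off-diagonal entries are the edges of a connected
graph, and $w:=\min_iW_{ii}>0$. The step-size $\alpha\in(0,1)$ satisfies
$\alpha\le w$. The initial tables are fixed and satisfy $\nrm{Q^i_0}\le B$.
\end{assumption}

Let $\sigma_2=\sigma_2(W)$ be the second largest singular value of $W$, with
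$\sigma_2:=0$ if $N=1$, and let $J:=\frac1N\one\one^\top$. The
Perron--Frobenius theorem gives $\sigma_2<1$, and the spectral theorem gives
$\|W^j-J\|_2\le\sigma_2^j$ for all $j\ge0$.

\subsection{Maximal inequality}

Doob's inequality states that $\E\max_{m\le n}Z_m^2\le4\E Z_n^2$ for a
non-negative submartingale $(Z_m)$ \citep[Section~4.4]{durrett2019}. Let
$u_1,\dots,u_n$ be vector-valued martingale differences with
$\E\|u_j\|_2^2\le v^2$. Taking $Z_m=\|u_1+\dots+u_m\|_2$ and using the
orthogonality of the $u_j$, we obtain
\begin{equation}\label{eq:doob}
\E\max_{m\le n}\nrm{u_1+\dots+u_m}\le(4\E Z_n^2)^{1/2}\le2v\sqrt n .
\end{equation}

\section{Error Analysis: i.i.d.\ observation model}\label{sec:iid}

In the i.i.d.\ model, the observations $(x_k,s_k')$ are independent, $x_k$ has
a distribution $d$ on $\gX$, and $s_k'\sim\gP(x_k,\cdot)$. Let $\dmin$ and
$\dmax$ be the smallest and largest entries of $d$. As usual, every pair must
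be explored.

\begin{assumption}\label{as:d}
$\dmin>0$.
\end{assumption}

With $\gF_k:=\sigma(x_0,s_0',\dots,x_{k-1},s_{k-1}',x_k)$, we have
\begin{equation}\label{eq:transition}
\mathbb{P}[s_k'=s'\mid\gF_k]=\gP(x_k,s'),\qquad s'\in\gS .
\end{equation}
This is the only property of the observations used before
Theorem~\ref{thm:iid}, so everything up to that theorem will also apply to the
Markovian model.

\subsection{Matrix notations}

Let $\Delta_k$ be the array of errors $\Delta^i_k(x):=Q^i_k(x)-Q^*(x)$, and let
$\Delta_k(x)\in\R^N$ be its column at $x$. The quantity to be bounded is
$\nrm{\Delta_k}=\max_{i,x}|Q^i_k(x)-Q^*(x)|$. Define $\xi_k,v_k\in\R^N$ by
\[
\xi^i_k:=r^i_k+\gamma V^*(s_k')-Q^*(x_k),\qquad
v^i_k:=\max_{a\in\gA}Q^i_k(s_k',a)-V^*(s_k').
\]
Thus $\xi_k$ collects the TD errors at $Q^*$. Since $W\one=\one$, the update
\eqref{eq:update} becomes
\begin{equation}\label{eq:error}
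\Delta_{k+1}(x)=\big(W-\alpha\chi_k(x)I\big)\Delta_k(x)
+\alpha\chi_k(x)\big(\xi_k+\gamma v_k\big).
\end{equation}
Because $\alpha\le w$, \emph{the matrix $W-\alpha\chi_k(x)I$ is non-negative,
with row sums $1-\alpha\chi_k(x)$}.

Set $\lambda:=\alpha(1-\gamma)\dmin\in(0,1)$. For a window that starts at time
$t$ and has length $n$, define the TD noise and the count noise by
\begin{align}
M_{t,n}(x)&:=\alpha\sum_{j=0}^{n-1}\chi_{t+j}(x)\,W^{n-1-j}\xi_{t+j}\in\R^N,
\label{eq:M}\\
C_{t,n}(x)&:=\alpha\sum_{j=0}^{n-1}(1-\lambda)^j\big(d(x)-\chi_{t+j}(x)\big)
\in\R. \label{eq:C}
\end{align}
Neither sum involves the iterates.

\subsection{Distributed Q-learning: Pathwise error analysis}

We start with the familiar boundedness of the iterates
\citep[cf.][Lemma~3.3]{lim2025}, which is proved again in
Appendix~\ref{app:bounded}.

\begin{lemma}\label{lem:bounded}
For all $k\ge0$, we have $\nrm{\Delta_k}\le2B$.
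\end{lemma}

The main step of the paper is the following inequality.

\begin{proposition}\label{prop:path}
For every sequence of observations and all $t,n\ge0$,
\[
\nrm{\Delta_{t+n}}\le(1-\lambda)^n\nrm{\Delta_t}
+\frac{2}{1-\gamma}\max_{m\le n}\nrm{M_{t,m}}
+2\nrm{\Delta_t}\max_{m\le n}\nrm{C_{t,m}} .
\]
\end{proposition}

Appendix~\ref{app:path} contains the proof. To see the idea, ignore $\xi_k$ and
suppose that all errors are at most $b$. By \eqref{eq:error}, one update lowers
this bound at $x$ by $\alpha(1-\gamma)\chi_k(x)b$. We would like to lower it by
$\lambda b$ at every $x$, whether or not $x$ was visited. The shortfall is at
most $\alpha(1-\gamma)(d(x)-\chi_k(x))b$, and we add it to the barrier. Since
$b$ decays at a prescribed rate, the added terms sum to a multiple of
$C_{t,n}$. The TD errors are added in the same way and sum to $M_{t,n}$. A
constant margin absorbs the effect of both sums on later updates.

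\subsection{Analysis of TD Noise}

We use windows of length $L:=\lceil1/\lambda\rceil$, so that $L\le2/\lambda$
and $(1-\lambda)^L\le\frac12$. Put
\begin{equation}\label{eq:theta}
\theta:=\alpha\sqrt L\le\sqrt{\frac{2\alpha}{(1-\gamma)\dmin}},\qquad
G:=\frac{3+\ln N}{1-\sigma_2}.
\end{equation}

\begin{lemma}\label{lem:M}
For all $t\ge0$, we have
$\E\max_{n\le L}\nrm{M_{t,n}}\le2B\theta+\alpha\Rmax G$.
\end{lemma}

See Appendix~\ref{app:M} for the proof. The first term comes from the network
average of $M_{t,n}$, which is a martingale. The second is a geometric series
and is the only place where $\sigma_2$ enters.

\subsection{Final error}

Applying Proposition~\ref{prop:path} on consecutive windows reduces the problem
to a bound on the count noise.

\begin{lemma}\label{lem:chain}
If $\E\max_{n\le L}\nrm{C_{t,n}}\le\kappa$ for all $t\ge0$, then for all
$k\ge0$,
\[
\E\nrm{\Delta_k}\le(1-\lambda)^k\nrm{\Delta_0}
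+\frac{8B\theta}{1-\gamma}+8B\kappa+4\alpha BG .
\]
\end{lemma}

This is proved in Appendix~\ref{app:chain}. For i.i.d.\ observations,
\eqref{eq:doob} gives $\kappa=2\theta$, which leads to our first theorem.

\begin{theorem}\label{thm:iid}
In the i.i.d.\ model, for all $k\ge0$,
\[
\E\nrm{\Delta_k}\le\big(1-\alpha(1-\gamma)\dmin\big)^k\nrm{\Delta_0}
+\frac{34\Rmax\sqrt\alpha}{(1-\gamma)^{5/2}\dmin^{1/2}}
+\frac{4\alpha\Rmax(3+\ln N)}{(1-\gamma)(1-\sigma_2)} .
\]
\end{theorem}

\begin{corollary}\label{cor:iid}
In the i.i.d.\ model, for each $\epsilon\in(0,B]$ there is a step-size such
that $\E\nrm{\Delta_k}\le\epsilon$ for all $k\ge K$, where
\[
K=\tO\left(\max\left\{\frac{\Rmax^2}{\epsilon^2(1-\gamma)^6\dmin^2},\,
\frac{\Rmax}{\epsilon(1-\gamma)^2\dmin(1-\sigma_2)},\,
\frac{1}{w(1-\gamma)\dmin}\right\}\right).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:iid}. The last entry of the
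maximum records the constraint $\alpha\le w$, which the corollaries of
\citet{lim2025} leave implicit. It is dominated by the first entry once
$\epsilon\le B\sqrt w$.

\section{Error Analysis: Markovian observation model}\label{sec:markov}

Now let the observations come from a single trajectory under a behavior policy
$\beta$. That is, $x_k=(s_k,a_k)$, $s_k'=s_{k+1}\sim\gP(x_k,\cdot)$ and
$a_{k+1}\sim\beta(\cdot\mid s_{k+1})$, with an arbitrary law for $x_0$.
Property \eqref{eq:transition} still holds. As in \citet{lim2025}, the chain
$(x_k)$ is uniformly ergodic. We let $d$ denote its stationary distribution and
keep Assumption~\ref{as:d}. Let $\mu^x_j$ be the law of $x_j$ given $x_0=x$,
and let $\tau$ and $\tmix$ be any positive integers such that
\begin{equation}\label{eq:mixing}
\max_{x\in\gX}d_{\mathrm{TV}}(\mu^x_\tau,d)\le\alpha,\qquad
\max_{x\in\gX}d_{\mathrm{TV}}(\mu^x_{\tmix},d)\le\frac14 .
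\end{equation}
The mixing times of \citet{lim2025}, which are defined through a geometric
upper bound on these distances, are admissible choices.

Only the count noise has to be estimated again. It is a sum of indicators with
deterministic weights, so there is no need to compare $Q^i_k$ with
$Q^i_{k-\tau}$.

\begin{lemma}\label{lem:C}
In the Markovian model,
$\E\max_{n\le L}\nrm{C_{t,n}}\le3\sqrt\tau\,\theta+\theta^2$ for all $t\ge0$.
\end{lemma}

Appendix~\ref{app:C} contains the proof. Inserting this bound into
Lemma~\ref{lem:chain} gives the main theorem.

\begin{theorem}\label{thm:markov}
In the Markovian model, for all $k\ge0$,
\begin{align*}
\E\nrm{\Delta_k}\le{}&\big(1-\alpha(1-\gamma)\dmin\big)^k\nrm{\Delta_0}\\
&+\frac{12\Rmax\sqrt\alpha}{(1-\gamma)^{5/2}\dmin^{1/2}}
+\frac{46\Rmax\sqrt{\alpha\tau}}{(1-\gamma)^{3/2}\dmin^{1/2}}
+\frac{4\alpha\Rmax(3+\ln N)}{(1-\gamma)(1-\sigma_2)} .
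\end{align*}
\end{theorem}

\begin{corollary}\label{cor:markov}
In the Markovian model, for each $\epsilon\in(0,B]$ there is a step-size such
that $\E\nrm{\Delta_k}\le\epsilon$ for all $k\ge K$, where
\[
K=\tO\left(\max\left\{\frac{\Rmax^2}{\epsilon^2(1-\gamma)^6\dmin^2},\,
\frac{\Rmax^2\tmix}{\epsilon^2(1-\gamma)^4\dmin^2},\,
\frac{\Rmax}{\epsilon(1-\gamma)^2\dmin(1-\sigma_2)},\,
\frac{1}{w(1-\gamma)\dmin}\right\}\right).
\]
\end{corollary}

The proofs are in Appendices~\ref{app:thm-markov} and~\ref{app:cor-markov}.

\section{Discussion}\label{sec:discussion}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.39\linewidth}p{0.32\linewidth}}
\toprule
 & \citet{lim2025} & This paper\\
\midrule
Error recursions & consensus error, averaged table, lower system, upper system,
and their difference & the single recursion \eqref{eq:error}\\[2pt]
Noise & depends on the iterates & does not involve the iterates\\[2pt]
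Markovian model & delayed iterates, drift over $\tau$ steps, mixing bias,
shifted martingales & mixing bias and shifted martingales, for visit counts
only\\[2pt]
Martingale bound & Azuma--Hoeffding, union bound, tail integration &
Doob's $L^2$ inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:comp}
\end{table}

Table~\ref{tab:comp} lists what each proof requires. We now check that the
shorter one loses nothing. In our notation, Theorem~4.1 of \citet{lim2025}
states that, for $k\ge\tau$ and $\alpha\le\min\{w,\frac1{2\tau}\}$,
\begin{equation}\label{eq:LL}
\begin{aligned}
\E\nrm{\Delta_{k+1}}={}&\tO\Big((1-\lambda)^{\frac{k-\tau}{2}}
+\sigma_2^{\frac{k-\tau}{4}}\Big)\\
&+\tO\left(\frac{\dmax}{\dmin}\cdot
\frac{\Rmax\sqrt{\alpha\tau}}{(1-\gamma)^{5/2}\dmin^{1/2}}
+\frac{\dmax\sqrt{|\gS||\gA|}}{(1-\gamma)^2\dmin^2}\cdot
\frac{\alpha\Rmax}{(1-\gamma)(1-\sigma_2)}\right).
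\end{aligned}
\end{equation}
Here the first $\tO$ also absorbs prefactors such as the size of the initial
error.

The transient term of Theorem~\ref{thm:markov} is covered by the first line of
\eqref{eq:LL}, because $(1-\lambda)^{k+1}\le(1-\lambda)^{(k-\tau)/2}$. Since
$\tau\ge1$ and $\dmax\ge\dmin$, our two terms of order $\sqrt\alpha$ sum to at
most $58$ times the corresponding term of \eqref{eq:LL}. Our last term is at
most $4(3+\ln N)$ times the last term of \eqref{eq:LL}. This factor is
logarithmic, and it takes the place of a factor $\sqrt N$ that occurs in their
proof and is suppressed in their statement. Hence Theorem~\ref{thm:markov}
implies \eqref{eq:LL}.

Their Theorem~3.7, for the i.i.d.\ model and $\alpha\le w$, bounds
$\E\nrm{\Delta_k}$ by the right side of \eqref{eq:LL} with three changes:
$k-\tau$ becomes $k$, $\sqrt{\alpha\tau}$ becomes $\sqrt\alpha$, and $\dmax$
becomes $\dmax^2$ in the last term. Since $\dmax^2/\dmin^2\ge1$, it follows
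from Theorem~\ref{thm:iid} in the same way.

We do not claim that our rates are optimal. For a single agent, the leading
term of the sample complexity is known to be
$\tO\big(\frac{1}{(1-\gamma)^4\dmin\epsilon^2}\big)$ \citep{li2024,peng2026}.
For the different distributed algorithm of \citet{wang2022}, the leading term
reported in \citet{lim2025} is $\frac{1}{(1-\gamma)^5\dmin\epsilon^2}$. Our
proof sums the TD noise over a whole window without discounting it. This makes
its network average a martingale, at the price of a larger bound.

\section{Conclusion}

We have derived the finite-time bounds of \citet{lim2025} for distributed
Q-learning, in a stronger form, from one pathwise inequality and Doob's
inequality. The i.i.d.\ and Markovian models differ only in the estimate for
the visit counts. It would be interesting to know whether a variance-sensitive
barrier, such as the envelopes of \citet{peng2026}, gives the sharp
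single-agent rate over a network with a proof of similar length.

\begin{thebibliography}{99}

\bibitem[Beck and Srikant(2012)]{beck2012}
C.~L. Beck and R.~Srikant. Error bounds for constant step-size Q-learning.
\emph{Systems \& Control Letters}, 61(12), 2012.

\bibitem[Borkar(2008)]{borkar2008}
V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}.
Cambridge University Press, 2008.

\bibitem[Chandak(2026)]{chandak2026}
S.~Chandak. Concentration and mean-square bounds for contractive stochastic
approximation: A unified elementary approach. arXiv:2607.17595, 2026.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of
reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

\bibitem[Duchi et~al.(2012)]{duchi2012}
J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright. Dual averaging for distributed
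optimization: Convergence analysis and network scaling.
\emph{IEEE Transactions on Automatic Control}, 57(3), 2012.

\bibitem[Durrett(2019)]{durrett2019}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University
Press, fifth edition, 2019.

\bibitem[Even-Dar and Mansour(2003)]{evendar2003}
E.~Even-Dar and Y.~Mansour. Learning rates for Q-learning.
\emph{Journal of Machine Learning Research}, 5, 2003.

\bibitem[Heredia et~al.(2020)]{heredia2020}
P.~Heredia, H.~Ghadialy, and S.~Mou. Finite-sample analysis of distributed
Q-learning for multi-agent networks. In \emph{American Control Conference},
2020.

\bibitem[Kar et~al.(2013)]{kar2013}
S.~Kar, J.~M.~F. Moura, and H.~V. Poor. QD-learning: A collaborative
distributed strategy for multi-agent reinforcement learning through consensus +
innovations. \emph{IEEE Transactions on Signal Processing}, 61(7), 2013.

\bibitem[Lee and He(2020)]{lee2020}
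D.~Lee and N.~He. A unified switching system perspective and convergence
analysis of Q-learning algorithms. In \emph{NeurIPS}, 2020.

\bibitem[Levin and Peres(2017)]{levin2017}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American
Mathematical Society, second edition, 2017.

\bibitem[Li et~al.(2020)]{li2020}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Sample complexity of asynchronous
Q-learning: Sharper analysis and variance reduction. In \emph{NeurIPS}, 2020.
arXiv:2006.03041.

\bibitem[Li et~al.(2024)]{li2024}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A
tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.

\bibitem[Lim and Lee(2025)]{lim2025}
H.-D. Lim and D.~Lee. A finite-time analysis of distributed Q-learning.
\emph{Reinforcement Learning Journal}, 2025. arXiv:2405.14078.

\bibitem[Maity et~al.(2026)]{maity2026}
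S.~Maity, F.~Zhu, A.~Mitra, and R.~W. Heath Jr. Variance-reduced Q-learning
over static and time-varying networks. arXiv:2607.21876, 2026.

\bibitem[Peng(2026)]{peng2026}
Y.~Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901,
2026.

\bibitem[Qu and Wierman(2020)]{qu2020}
G.~Qu and A.~Wierman. Finite-time analysis of asynchronous stochastic
approximation and Q-learning. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning.
\emph{Machine Learning}, 16, 1994.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. Stochastic approximation with cone-contractive operators:
Sharper $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[Wang et~al.(2022)]{wang2022}
Y.~Wang, Y.~Wang, Y.~Zhou, A.~Velasquez, and S.~Zou. Data-driven robust
multi-agent reinforcement learning. In \emph{IEEE International Workshop on
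Machine Learning for Signal Processing}, 2022.

\bibitem[Watkins and Dayan(1992)]{watkins1992}
C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.

\bibitem[Zeng et~al.(2022)]{zeng2022}
S.~Zeng, T.~T. Doan, and J.~Romberg. Finite-time convergence rates of
decentralized stochastic approximation with applications in multi-agent and
multi-task learning. \emph{IEEE Transactions on Automatic Control}, 2022.
arXiv:2010.15088.

\end{thebibliography}

\appendix

\section{Appendix: Notations and Organization}

\paragraph{Notations:} $\one$ is the all-ones vector in $\R^N$ and $I$ is the
$N\times N$ identity matrix. For a vector or an array, $\nrm{\cdot}$ is the
largest absolute value of an entry. The Euclidean and spectral norms are
written $\|\cdot\|_2$. Inequalities between vectors are entrywise, empty sums
are zero, and $0^0=1$. The total variation distance is
$d_{\mathrm{TV}}(p,q)=\max_{A\subseteq\gX}|p(A)-q(A)|$, so that
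$\nrm{p-q}\le d_{\mathrm{TV}}(p,q)$. In our statements, $\tO$ hides numerical
constants and logarithmic factors.

\paragraph{Organization:} Appendix~\ref{app:common} proves the results shared
by the two observation models. Appendices~\ref{app:iid} and~\ref{app:markov}
complete the i.i.d.\ and Markovian cases.

\section{Appendix: Omitted Proofs}\label{app:common}

\subsection{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
\begin{proof}
Suppose that $\nrm{Q^i_k}\le B$ for all $i$, as is the case for $k=0$. The
matrix $W-\alpha\chi_k(x)I$ is non-negative with row sums $1-\alpha\chi_k(x)$,
so \eqref{eq:update} gives
\[
|Q^i_{k+1}(x)|\le(1-\alpha\chi_k(x))B+\alpha\chi_k(x)(\Rmax+\gamma B)=B .
\]
The lemma follows by induction, since $\nrm{Q^*}\le B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}\label{app:path}
\begin{proof}
Shift time so that $t=0$, and write $M_k,C_k$ for $M_{0,k},C_{0,k}$. Fix a sign
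$\varsigma\in\{-1,1\}$ and define
\begin{gather*}
b_k:=(1-\lambda)^k\nrm{\Delta_0},\qquad
Y_k(x):=\varsigma M_k(x)+(1-\gamma)b_0C_k(x)\one,\\
y:=\max_{k\le n}\nrm{Y_k},\qquad c:=\frac{1+\gamma}{1-\gamma}\,y .
\end{gather*}
By \eqref{eq:M}, \eqref{eq:C} and $W\one=\one$, we have $Y_0=0$ and
\begin{equation}\label{eq:Y}
Y_{k+1}(x)=WY_k(x)+\varsigma\alpha\chi_k(x)\xi_k
+\alpha(1-\gamma)\big(d(x)-\chi_k(x)\big)b_k\one .
\end{equation}
We claim that the error stays below the following barrier:
\begin{equation}\label{eq:barrier}
\varsigma\Delta_k(x)\le Y_k(x)+(b_k+c)\one
\qquad\text{for all }x\in\gX\text{ and }0\le k\le n .
\end{equation}
This is clear for $k=0$. Suppose that it holds for some $k<n$. For either sign,
the inequality $\max f-\max g\le\max(f-g)$ gives
\[
\varsigma v^i_k\le\max_{a\in\gA}\varsigma\Delta^i_k(s_k',a)\le y+b_k+c .
\]
Fix $x$ and write $\chi=\chi_k(x)$. Since $W-\alpha\chi I$ is non-negative,
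\eqref{eq:error} yields
\begin{align*}
\varsigma\Delta_{k+1}(x)
&\le(W-\alpha\chi I)\big(Y_k(x)+(b_k+c)\one\big)
+\alpha\chi\big(\varsigma\xi_k+\gamma(y+b_k+c)\one\big)\\
&\le WY_k(x)+\varsigma\alpha\chi\xi_k
+\Big(b_k+c+\alpha\chi\big[(1+\gamma)y-(1-\gamma)(b_k+c)\big]\Big)\one\\
&=WY_k(x)+\varsigma\alpha\chi\xi_k
+\big(b_k+c-\alpha(1-\gamma)\chi b_k\big)\one\\
&=Y_{k+1}(x)+\big(b_k+c-\alpha(1-\gamma)d(x)b_k\big)\one\\
&\le Y_{k+1}(x)+(b_{k+1}+c)\one .
\end{align*}
The second line uses $-Y_k(x)\le y\one$, the third uses the definition of $c$,
the fourth uses \eqref{eq:Y}, and the last uses $d(x)\ge\dmin$. This proves
\eqref{eq:barrier}.

At $k=n$, every entry of $\varsigma\Delta_n$ is therefore at most
$b_n+y+c=b_n+\frac{2y}{1-\gamma}$. Moreover,
\[
y\le\max_{k\le n}\nrm{M_k}+(1-\gamma)\nrm{\Delta_0}\max_{k\le n}\nrm{C_k} .
\]
Taking both signs gives the proposition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:M}}\label{app:M}
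\begin{proof}
Let $r_k:=(r^i_k)_{i=1}^N$ and $\bar\xi_k:=\frac1N\sum_i\xi^i_k$. The vector
$\xi_k-r_k$ is a multiple of $\one$, and $(W^j-J)\one=0$. Hence
$W^j\xi_k=\bar\xi_k\one+(W^j-J)r_k$.

Each row of $W^j-J$ is a difference of two probability vectors and has
Euclidean norm at most $\sigma_2^j$. Its $\ell_1$ norm is thus at most
$\min\{2,\sqrt N\sigma_2^j\}$, and \eqref{eq:M} gives
\begin{equation}\label{eq:Msplit}
\nrm{M_{t,n}}\le\alpha\Big\|\sum_{j=0}^{n-1}\bar\xi_{t+j}\chi_{t+j}\Big\|_\infty
+\alpha\Rmax\sum_{j=0}^{\infty}\min\{2,\sqrt N\sigma_2^j\}.
\end{equation}
For $j_0:=\big\lceil\frac{\ln N}{2(1-\sigma_2)}\big\rceil$ we have
$\sigma_2^{j_0}\le e^{-(1-\sigma_2)j_0}\le N^{-1/2}$. So the series is at most
$2j_0+\frac1{1-\sigma_2}\le G$.

The variable $\frac1N\sum_ir^i_k+\gamma V^*(s_k')$ is $\gF_{k+1}$-measurable
and lies in $[-B,B]$. By \eqref{eq:bellman} and \eqref{eq:transition}, its
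conditional mean given $\gF_k$ is $Q^*(x_k)$. Hence
$\E[\bar\xi_k\mid\gF_k]=0$ and $\E\bar\xi_k^2\le B^2$. Since $\chi_k$ is an
$\gF_k$-measurable unit vector, \eqref{eq:doob} applies to the martingale
differences $\bar\xi_k\chi_k$ with $v=B$. The expected maximum over $n\le L$ of
the first term in \eqref{eq:Msplit} is therefore at most
$2\alpha B\sqrt L=2B\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\begin{proof}
In the last term of Proposition~\ref{prop:path}, bound $\nrm{\Delta_t}$ by $2B$
using Lemma~\ref{lem:bounded}. Taking expectations and using
Lemma~\ref{lem:M}, we get, for all $t\ge0$ and $n\le L$,
\[
\E\nrm{\Delta_{t+n}}\le(1-\lambda)^n\,\E\nrm{\Delta_t}+\eta,\qquad
\eta:=\frac{4B\theta}{1-\gamma}+4B\kappa+2\alpha BG .
\]
The assertion is that $\E\nrm{\Delta_k}\le(1-\lambda)^k\nrm{\Delta_0}+2\eta$.
For $k<L$ it follows by taking $t=0$ and $n=k$. It passes from $k$ to $k+L$ by
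taking $t=k$ and $n=L$, because $(1-\lambda)^L\cdot2\eta+\eta\le2\eta$.
\end{proof}

\section{Appendix: i.i.d.\ observation model}\label{app:iid}

\subsection{Proof of Theorem~\ref{thm:iid}}
\begin{proof}
The vectors $d-\chi_k$ are independent and centered, and
$\E\|d-\chi_k\|_2^2\le\E\|\chi_k\|_2^2=1$. By \eqref{eq:doob},
Lemma~\ref{lem:chain} applies with $\kappa=2\theta$. Then
$\frac{8B\theta}{1-\gamma}+8B\kappa\le\frac{24B\theta}{1-\gamma}$. Now use
\eqref{eq:theta} and $24\sqrt2\le34$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iid}}
\begin{proof}
Take
\[
\alpha=\min\left\{w,\ \frac{\epsilon^2(1-\gamma)^5\dmin}{(102\Rmax)^2},\
\frac{\epsilon(1-\gamma)}{12\Rmax G}\right\},\qquad
K=\frac{\ln(6B/\epsilon)}{\alpha(1-\gamma)\dmin}.
\]
For $k\ge K$, each of the three terms in Theorem~\ref{thm:iid} is at most
$\epsilon/3$.
\end{proof}

\section{Appendix: Markovian observation model}\label{app:markov}

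\subsection{Proof of Lemma~\ref{lem:C}}\label{app:C}
\begin{proof}
The terms of \eqref{eq:C} with $j<\tau$ contribute at most
$\alpha\min\{\tau,L\}\le\alpha\sqrt{\tau L}$ to $\nrm{C_{t,n}}$. For
$\tau\le j<L$, let $p_j:=\E[\chi_{t+j}\mid\gF_{t+j-\tau}]$ and write
\[
(1-\lambda)^j(d-\chi_{t+j})=(1-\lambda)^j(d-p_j)+u_j,\qquad
u_j:=(1-\lambda)^j(p_j-\chi_{t+j}).
\]
The Markov property and \eqref{eq:mixing} give $\nrm{d-p_j}\le\alpha$. Hence
the terms $d-p_j$ contribute at most $\alpha^2L$.

The vector $u_j$ is $\gF_{t+j}$-measurable, with
$\E[u_j\mid\gF_{t+j-\tau}]=0$ and $\E\|u_j\|_2^2\le\E\|\chi_{t+j}\|_2^2=1$. So
along each residue class of $j$ modulo $\tau$, the $u_j$ are martingale
differences. Let $n_q$ be the number of indices $\tau\le j<L$ in class $q$.
Every partial sum of the $u_j$ splits into one partial sum from each class.
Therefore \eqref{eq:doob} and the Cauchy--Schwarz inequality give
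\[
\E\max_{n\le L}\Big\|\sum_{\tau\le j<n}u_j\Big\|_\infty
\le\sum_{q=0}^{\tau-1}2\sqrt{n_q}\le2\sqrt{\tau L}.
\]
The three contributions add up to at most
$3\alpha\sqrt{\tau L}+\alpha^2L=3\sqrt\tau\,\theta+\theta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:thm-markov}
\begin{proof}
If $\theta\le1$, Lemma~\ref{lem:C} allows $\kappa=4\sqrt\tau\,\theta$ in
Lemma~\ref{lem:chain}, and so
\[
\E\nrm{\Delta_k}\le(1-\lambda)^k\nrm{\Delta_0}
+\frac{8B\theta}{1-\gamma}+32B\sqrt\tau\,\theta+4\alpha BG .
\]
If $\theta>1$, the same inequality holds because $\nrm{\Delta_k}\le2B$. Now use
\eqref{eq:theta}, $8\sqrt2\le12$ and $32\sqrt2\le46$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:markov}}\label{app:cor-markov}
\begin{proof}
For every integer $l\ge1$, we have
$\max_xd_{\mathrm{TV}}(\mu^x_{l\tmix},d)\le2^{-l}$
\citep[Section~4.5]{levin2017}. Hence we may take
$\tau=\tmix\lceil\log_2(1/\alpha)\rceil$. Let
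\[
\alpha_0:=\min\left\{w,\ \frac{\epsilon^2(1-\gamma)^5\dmin}{(48\Rmax)^2},\
\frac{\epsilon^2(1-\gamma)^3\dmin}{(184\Rmax)^2\,\tmix},\
\frac{\epsilon(1-\gamma)}{16\Rmax G}\right\},
\]
and put $\ell:=\log_2(1/\alpha_0)$ and $\alpha:=\alpha_0/(4\ell)$. Since
$\epsilon\le B$, we have $\ell\ge1$. Thus $\alpha\le\alpha_0$ and
$\lceil\log_2(1/\alpha)\rceil\le\ell+\log_2\ell+3\le4\ell$, which gives
$\alpha\tau\le\alpha_0\tmix$. Each of the four terms in
Theorem~\ref{thm:markov} is then at most $\epsilon/4$ as soon as
\[
k\ge K:=\frac{4\ell\,\ln(8B/\epsilon)}{\alpha_0(1-\gamma)\dmin}. \qedhere
\]
\end{proof}

\end{document}
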